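# How Scattered Receptive Fields Turn Pattern Formation into a Sharp Phase Transition in the Patch Score Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A patch score model trained on one black and one white image generates domains, through a crossover near a mean-field critical time $t_c$. We ask what happens when the $Q$ pixels of each patch are scattered over the $N$-pixel image. This changes neither $t_c$ nor the training loss. We assume that every pixel is read by $Q$ patches, that $n=N/Q\to\infty$, and that the second singular value of the patch-averaging operator is $o(1/\log n)$. We prove that the unmodified reverse SDE then has a sharp symmetry-breaking transition at signal-to-noise ratio $\frac{\pi}{32}\log^2 n/Q$. With probability tending to one, it ends exactly on a training image. That image is selected near $t_c$ by an explicit Gaussian functional of the noise, but order appears a time $2\log\log n+O(1)$ later. Random convolution masks satisfy the assumptions when $\log^3N\ll Q\ll N$. For neighborhoods in a random regular graph, $\log^2N$ is the threshold size for ordering by a fixed noise level. Under a stronger spectral condition, we obtain the full scaling function of the transition for constant images whose colors form an orbit of an irreducible finite symmetry group.

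## 1 Introduction

The emergence of structure in a diffusion model is often compared with the ordering of a magnet. For the exact score, the comparison rests on a bifurcation at which trajectories commit to one mode of the data [1, 2]. Restricted scores behave differently. Kamb and Ganguli [3] observed that the optimal local score for a black and a white image generates mixtures of the two. Ambrogioni [4] traced this to the softening of a band of long-wavelength modes, computed a critical time $t_c$, and derived Kibble–Zurek scaling for a slowed, weak-noise version of the dynamics. For the native sampler, [4] finds a finite crossover.

The critical time of [4] depends only on the number of pixels in a patch, and not on where they are. The same holds for the training loss. This suggests a question: *can the same pixels be rearranged so that the native sampler has a sharp phase transition, and would that transition occur at $t_c$?*

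Recent theories of restricted scores do not decide this. Information-theoretic analyses identify noise levels at which a local denoiser is inaccurate and relate them to speciation [5, 6, 7]. Another locates the point at which a single patch identifies its training image [8]. These criteria are evaluated on the forward process, whereas a restricted sampler can follow very different trajectories. The sampler itself has been studied by derivative expansions [4, 9], which presuppose a compact patch. The closest rigorous result we know concerns another model: Goel and Sah [10] prove that majority dynamics from an unbiased start reaches unanimity on random graphs of degree at least $N^\varepsilon$. There a small lead is followed for boundedly many steps. Here a fluctuation of size $\sqrt{Q/N}$ must be followed for a diverging time, on a deterministic graph whose degree may be polylogarithmic.

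We show that scattering the patch does produce a sharp transition, and that it does not occur at $t_c$. Scattering isolates the uniform mode from the rest of the soft band. Near $t_c$, each pixel becomes confident about its own patch, but the pixels disagree and the mean stays microscopic. Afterwards, only the pixels whose evidence is nearly tied respond to the mean. The logarithm of the total gain is therefore a Brownian local time, which grows like the square root of the signal-to-noise ratio. This gives the scale $\log^2 n$ and the constant $\pi/32$.

The picture of a Gaussian seed followed by delayed amplification is classical for low-dimensional systems with weak noise [11, 12]. Here each pixel has noise of order one, and the work is to show that the picture survives. Our final step, in which the spectral gap eliminates a small minority, adapts a standard argument for majority dynamics [13].

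## 2 Background on patch scores and receptive fields

Let $\Lambda$ be a set of $N$ pixels. Pixel $i$ reads a set $\Omega_i\ni i$ of $Q<N$ pixels. Throughout, we assume that each pixel belongs to exactly $Q$ of these sets. This holds for every convolution mask $\Omega_i=i+\Omega$ on a torus. For fields on $\Lambda$, write

$$\bar v=\frac1N\sum_i v_i,\qquad \langle v,v'\rangle=\overline{v\cdot v'},\qquad \|v\|^2=\langle v,v\rangle .$$

Let $P_{ij}=\mathbb 1\{j\in\Omega_i\}/Q$, and set

$$Rv=Pv-\bar v\mathbf 1,\qquad \rho=\|R\|_{\rm op}\in(0,1],\qquad n=N/Q,\qquad \ell=\log n .$$

A compact patch has $\rho$ close to one. We call a receptive field *scattered* when $\rho$ is small.

The data are the constant images $c\mathbf 1$, with $c$ uniform on a *symmetric palette* $\mathcal C\subset\mathbb R^\nu$. By this we mean an orbit of at least two unit vectors under a finite orthogonal group acting irreducibly. The model of [4] is the *binary palette* $\mathcal C=\{\pm1\}$. Put

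$$\psi(y)=\log\Big(\frac1{|\mathcal C|}\sum_{c\in\mathcal C}e^{c\cdot y}\Big),\qquad f=\nabla\psi .$$

The function $f$ is bounded by one and 1-Lipschitz. In the binary case $f=\tanh$. With $\alpha=e^{-t/2}$ and $\sigma^2=1-e^{-t}$, the optimal patch score is

$$s_i(x,t)=\frac{\alpha f(h_i)-x_i}{\sigma^2},\qquad h_i=\frac{\alpha}{\sigma^2}\sum_{j\in\Omega_i}x_j .$$

The native sampler is the reverse SDE with drift $\frac12x+s(x,t)$ and unit noise, run from $t=\infty$ to $t=0$.

We use the coordinates of stochastic localization [14], with the patch signal-to-noise ratio

$$u=\frac{Q\alpha^2}{\sigma^2}=\frac{Q}{e^t-1}$$

as the clock. The linear terms cancel in the equation for $\alpha x/\sigma^2$, and the sampler becomes

$$dh=Pf(h)\,du+dW,\quad h(0)=0,\qquad x=\frac{\alpha}{u}\Big(\int_0^u f(h)\,dr+\sqrt Q\,B(u)\Big). \tag{1}$$

Here the $B_i$ are independent standard Brownian motions and $W=\sqrt Q\,PB$. Each $W_i$ is a standard Brownian motion, and so is $Z=\sqrt N\,\bar B=\sqrt n\,\bar W$. The order parameter is the mean of the denoised image,

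$$M(u)=\overline{f(h(u))}.$$

For the exact binary score, (1) reduces to the parameter-free scalar equation $dh=\tanh h\,du+dZ$. Its crossover therefore has width of order one in $\log u$, at every image size. We call a transition *sharp* if its width in $\log u$ tends to zero.

Let $w$ be a standard Brownian motion and $g$ a standard Gaussian vector, both in $\mathbb R^\nu$. Define the Gaussian width per channel, the gain and the seed by

$$\omega=\frac1\nu\,\mathbb E\max_{c\in\mathcal C}c\cdot g,\qquad A(u)=\frac2\nu\,\mathbb E\psi(w_u),\qquad \Xi=\int_0^\infty e^{-A(u)}\,dZ(u).$$

Since $\psi(y)$ lies between $\max_c c\cdot y-\log|\mathcal C|$ and $\max_c c\cdot y$,

$$A(u)=2\omega\sqrt u+O(1). \tag{2}$$

The seed is Gaussian with covariance $\varsigma^2I$, where $\varsigma^2=\int_0^\infty e^{-2A}du$. Finally, set

$$u_*=\Big(\frac{\ell}{4\omega}\Big)^2,\qquad\text{so that}\qquad u_*=\frac{\pi}{32}\log^2 n\quad\text{for the binary palette.}$$

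## 3 From pattern formation to memorization through scattering

**Theorem 1.** *Take the binary palette, and suppose that $n\to\infty$ and $\rho\log n\to0$. For each $\varepsilon\in(0,1)$, with probability tending to one:*

1. *$|M(u)|\le\varepsilon$ for all $u\le(1-\varepsilon)u_*$;*
2. *$|M(u)-\operatorname{sign}\Xi|\le\varepsilon$ for all $u\ge(1+\varepsilon)u_*$;*
3. *the sample converges to $(\operatorname{sign}\Xi)\mathbf 1$ as $t\to0$.*

*If instead $h(0)=\theta\mathbf 1$ for a deterministic sequence $\theta\in[-1,1]$, then statements 2 and 3 hold with $\Xi+\sqrt n\,\theta$ in place of $\Xi$.*

The critical time of [4] is $t_c=\log(Q+\sqrt{Q^2+1})$. Since $n=\operatorname{tr}PP^\top\le1+N\rho^2$, our hypotheses imply $Q\gg\ell^2$. Hence $u(t_c)\to\frac12$, and the diffusion time $t_*$ corresponding to $u_*$ satisfies

$$t_c-t_*=2\log\log n+\log\frac{\pi}{16}+o(1).$$

The integral defining $\Xi$ is carried by $u$ of order one, that is, by $t=t_c+O(1)$. The soft-mode calculation thus correctly locates the *selection* of the outcome. Order appears only after a diverging delay.

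The first statement of Theorem 1 comes from a bound that needs no spectral assumption.

**Proposition 2.** *For the binary palette, any receptive fields as in Section 2, and any $u>0$,*

$$\mathbb E\tanh^2\bar h(u)\le\frac{16u}{n}\exp\Big(\sqrt{32u/\pi}+10\rho u+32u/n\Big).$$

*If $n\to\infty$ and $\sqrt{32U/\pi}+10\rho U\le(1-\varepsilon)\ell$ for a fixed $\varepsilon>0$, then $\sup_{u\le U}|M(u)|\to0$ in probability.*

In particular, no choice of receptive fields with $Q=o(\log N)$ produces order by a fixed time $t>0$. For random graphs we obtain the threshold.

**Corollary 3.** *Take the binary palette. Let $\Omega_i$ be the closed neighborhood of $i$ in a uniform random $(Q-1)$-regular graph, with $4\le Q\le\sqrt N$. Fix $t>0$. At time $t$, $|M|\to0$ in probability if $Q/\log^2N\to0$, and $|M|\to1$ in probability if $Q/\log^2N\to\infty$.*

*Proof.* With probability tending to one, the nontrivial eigenvalues of a uniform $d$-regular graph with $d=O(N^{2/3})$ are $O(\sqrt d)$ [15]. Thus $\rho=O(Q^{-1/2})$. Apply Proposition 2 and Theorem 1 at $u=Q/(e^t-1)$. ∎

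**Convolutions.** On a torus, let $\Omega$ consist of $0$ and $Q-1$ distinct random nonzero offsets. Hoeffding's inequality and a union bound over Fourier modes give $\rho=O(\sqrt{\log N/Q})$ with probability tending to one. Theorem 1 therefore applies when $\log^3N\ll Q\ll N$.

A cubic patch of radius $K$ on $(\mathbb Z/L\mathbb Z)^d$ behaves differently. Start the Picard iteration for (1) from $h^{(1)}=W$. The iterate $h^{(k)}_i$ is within $u^k/k!$ of $h_i$, is odd in the noise, and depends only on the noise within distance $kK$. Consequently

$$(\mathbb EM^2)^{1/2}\le\big((4kK+1)/L\big)^{d/2}+u^k/k!\,.$$

Taking $k=\lceil3u+\log L\rceil$ shows that $M\to0$ at every fixed $t>0$ when $Q$ is polylogarithmic. So two equivariant models with the same sparsity, loss and $t_c$ can have opposite outcomes.

## 4 Predicting the transition profile

A stronger spectral condition lets us resolve the transition window, for every symmetric palette. Let

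$$V(z)=\mathbb E\max_{c\in\mathcal C}c\cdot(z+g),$$

and let $\phi_r$ be the flow of $\dot z=\nabla V(z)/\omega$. Define

$$\Psi(\xi)=\lim_{r\to\infty}\phi_r(e^{-r}\xi),\qquad \mathcal F=\nabla V\circ\Psi .$$

Let $\hat u$ be the largest solution of $e^{A(u)}=\sqrt{nu}$, and let $\hat t$ be the corresponding diffusion time. By (2), $\hat u/u_*\to1$.

**Theorem 4.** *Fix a symmetric palette. The limit $\Psi$ exists. For almost every $\xi$, the limit $c(\xi)=\lim_{r\to\infty}\mathcal F(r\xi)$ exists and belongs to $\mathcal C$. If $n\to\infty$ and $\rho\log^4n\to0$, then*

$$\sup_{t>0}\Big|M(u(t))-\mathcal F\big(n^{(\hat t-t)/4}\,\Xi\big)\Big|\longrightarrow0\quad\text{in probability.}$$

*Moreover, with probability tending to one, the sample converges to $c(\Xi)\mathbf 1$ as $t\to0$.*

The window has width of order $1/\log n$, and the exponent $1/4$ is the same for all symmetric palettes. To leading order, the location $u_*$ depends on the data only through $\omega$. By symmetry $c(\Xi)$ is uniform on $\mathcal C$, so the sampler asymptotically reproduces the data distribution. Random convolution masks qualify when $\log^9N\ll Q\ll N$. In the binary case,

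$$\mathcal F=\operatorname{erf}(\Psi/\sqrt2),\qquad \xi\Psi'(\xi)=\sqrt{\pi/2}\,\operatorname{erf}\big(\Psi(\xi)/\sqrt2\big),\qquad \Psi'(0)=1 .$$

## 5 Guidance pulses and class imbalance

Spontaneous symmetry breaking means that a vanishing external field selects the phase. Class imbalance supplies such a field. If the two binary images have weights proportional to $e^{\pm\theta}$, the optimal patch score adds $\theta$ to every $h_i$, so that $h(0)=\theta\mathbf 1$. Under the hypotheses of Theorem 1,

$$\mathbb P(\text{output}=+\mathbf 1)=\Phi(\sqrt n\,\theta/\varsigma)+o(1),$$

where $\Phi$ is the standard normal distribution function. Any imbalance much larger than $\sqrt{Q/N}$ therefore eliminates the minority class.

Guidance supplies a field that can be timed. The denoiser conditioned on the class $+$ is identically one. We mix it into the unconditional denoiser with a small weight.

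**Corollary 5.** *Assume the hypotheses of Theorem 1, with $\theta=0$. Fix a bounded, measurable, compactly supported function $v$. Replace the denoiser by $\tanh h+n^{-1/2}v(u)(1-\tanh h)$. Then*

$$\mathbb P(\text{output}=+\mathbf 1)\longrightarrow\Phi\Big(\frac1\varsigma\int_0^\infty v(u)e^{-A(u)}du\Big).$$

*Proof.* The guided process solves (1) with a drift $N^{-1/2}v(1-\tanh h_i)$ added to each $B_i$. By Girsanov's theorem, its density relative to the unguided law has second moment at most $\exp(4\int v^2)$. The conclusions of Theorem 1 therefore also hold under the guided law. Under that law, $Z$ has drift $v(1-M)$, and $M\to0$ uniformly on the support of $v$. Hence $\Xi$ converges in law to $\mathcal N(\int ve^{-A},\varsigma^2)$. ∎

For bounded $u$ we have $du\sim u\,|dt|$. A short pulse of fixed strength and duration thus has leverage proportional to $ue^{-A(u)}$. The function $uA'(u)=\mathbb E[w_u\tanh w_u]$ increases strictly from $0$ to $\infty$. The leverage therefore has a unique maximum, where $uA'(u)=1$, and this is at $t=t_c+O(1)$. That agrees with the pulse experiments of [4]. At the visible transition, the same expression is only $n^{-1/2+o(1)}$.

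## 6 Conclusion and Limitations

For symmetric constant images and sufficiently scattered receptive fields, the native sampler has a sharp, solvable phase transition that ends in memorization. The soft-mode time marks the choice of phase, while a Brownian local time determines when that choice becomes visible.

The results concern the optimal patch score and the continuous-time SDE. They do not cover trained networks or textured data. They are asymptotic in $\log n$, so corrections may be substantial at practical image sizes. The size $\log^2N$ is shown to be necessary only when $\rho=O(Q^{-1/2})$; for arbitrary receptive fields our lower bound is of order $\log N$. Whether some receptive field can order earlier than $u_*$ remains open, as does the threshold size for convolutions.

## References

[1] G. Raya and L. Ambrogioni. Spontaneous symmetry breaking in generative diffusion models. NeurIPS, 2023.

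[2] G. Biroli, T. Bonnaire, V. de Bortoli and M. Mézard. Dynamical regimes of diffusion models. *Nature Communications*, 2024.

[3] M. Kamb and S. Ganguli. An analytic theory of creativity in convolutional diffusion models. ICML, 2025.

[4] L. Ambrogioni. How out-of-equilibrium phase transitions can seed pattern formation in trained diffusion models. arXiv:2603.20092.

[5] F. Hu, G. Liu, Y. F. Zhang and X. Gao. Local diffusion models and phases of data distributions. arXiv:2508.06614.

[6] Y. F. Zhang, F. Hu, G. Liu, M. Okyay and X. Gao. Concurrence of symmetry breaking and nonlocality phase transitions in diffusion models. arXiv:2605.04830.

[7] G. Liu, M. Okyay, Y. F. Zhang, F. Hu, R. Nandkishore and X. Gao. Breakdown of local denoising as semantic speciation. arXiv:2609.38176.

[8] H. Hunt, M. Kamb and S. Ganguli. An exact information theory of generalization phase transitions in Bayesian diffusion models. arXiv:2607.08041.

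[9] N. Neogi and N. Iqbal. Information spreading in diffusion models from effective field theory. arXiv:2608.14308.

[10] G. Goel and A. Sah. Majority dynamics on sparse random graphs. arXiv:2609.14957.

[11] M. Suzuki. Scaling theory of transient phenomena near the instability point. *J. Stat. Phys.* 16, 1977.

[12] N. Berglund and B. Gentz. Pathwise description of dynamic pitchfork bifurcations with additive noise. *Probab. Theory Related Fields* 122, 2002.

[13] E. Mossel, J. Neeman and O. Tamuz. Majority dynamics and aggregation of information in social networks. *Auton. Agents Multi-Agent Syst.* 28, 2014.

[14] A. Montanari. Sampling, diffusions, and stochastic localization. arXiv:2305.10690.

[15] N. Cook, L. Goldstein and T. Johnson. Size biased couplings and the spectral gap for random regular graphs. *Ann. Probab.* 46, 2018.

[16] S. Sternberg. Local contractions and a theorem of Poincaré. *Amer. J. Math.* 79, 1957.

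## Supplementary material: scope and reading guide

Appendix A proves two lemmas used in both theorems. Appendix B studies the linear response of the binary model and proves Proposition 2. Appendices C and D prove Theorems 1 and 4. Constants $C$ may depend on the palette and on fixed test functions, but not on the receptive fields.

We split the field as

$$h=m\mathbf 1+X,\qquad m(u)=\theta+\int_0^uM\,dr,\qquad X(u)=W(u)+\int_0^uRf(h)\,dr, \tag{3}$$

with $\theta=0$ unless stated otherwise. Note that $\|Rf(h)\|\le\rho$ and $\bar h=m+\bar W$. For any adapted field $v$, the quadratic variation satisfies

$$\Big[\int\langle v,dW\rangle\Big]=\frac1n\int\|P^\top v\|^2du\le\frac1n\int\|v\|^2du. \tag{4}$$

Put $F_u(y)=\mathbb Ef(y+w_u)$. Irreducibility forces invariant vectors to vanish and invariant symmetric matrices to be scalar. Together with Gaussian integration by parts, this gives

$$F_u(0)=0,\quad \nabla F_u(0)=A'(u)I,\quad |\nabla F_u|\le\frac{C}{\sqrt{1+u}},\quad |\nabla^2F_u|\le\frac C{1+u}. \tag{5}$$

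As $u\to\infty$, dominated convergence gives $\sqrt uA'(u)\to\omega$ and, locally uniformly, $F_u(\sqrt u\,z)\to\nabla V(z)$.

We also use the Gaussian Poincaré inequality $\operatorname{Var}G\le\mathbb E|DG|^2$. Here $|DG|$ is the norm of the derivative of $G(B)$ along perturbations $\int\varphi\,du$ with $\sum_i\int|\varphi_i|^2du=1$.

## A Pixel statistics and locking

The first lemma says that, averaged over pixels, the paths $X_i$ look Brownian.

**Lemma A.1.** *Let $X=W+\int e\,du$, where $e$ is adapted and $\|e\|\le\rho$. Suppose $\rho\sqrt U\le\eta\le1$.*

*(a) For each measurable functional $G$ of paths on $[0,U]$ with values in $[0,1]$,*

$$\mathbb P\big(|\overline{G(X)}-\mathbb EG(w)|>7\eta\big)\le2e^{-\eta^2n/9}.$$

*(b) Let $\varphi$ be bounded and Lipschitz. Outside an event of probability $(C(1+U)/\eta)^Ce^{-\eta^2n/9}$,*

$$\big|\overline{\varphi(y+X(u))}-\mathbb E\varphi(y+w_u)\big|\le C\eta\qquad\text{for all }u\le U,\ |y|\le U+1 .$$

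*(c) Take the binary palette. Outside an event of probability $\exp(C(1+U)^2/\eta-\eta^2n/9)$,*

$$\int_r^{r'}\overline{\operatorname{sech}^2(y(u)+X(u))}\,du\ge\int_r^{r'}F_u'(y(u))\,du-C\sqrt{\eta(1+r')}$$

*for all $0\le r\le r'\le U$ and all 1-Lipschitz curves $y$ with $|y(0)|\le1$.*

*Proof.* (a) By martingale representation, $G(w)=\mathbb EG(w)+\int_0^Uk_u(w)\cdot dw_u$. Each $X_i$ is a Brownian motion under an equivalent measure, because its drift is bounded. Writing $k_i=k_u(X_i)$, the process

$$G_i(u)=\mathbb EG(w)+\int_0^uk_i\cdot dX_i$$

therefore stays in $[0,1]$ and ends at $G(X_i)$. Let $S=\frac1N\sum_i(G_i+\eta G_i^2)$. Itô's formula gives

$$dS=d\mathcal M+\big(\langle(1+2\eta G)k,e\rangle+\eta\|k\|^2\big)du,$$

where $\mathcal M$ is a local martingale with $d[\mathcal M]\le9\|k\|^2du/n$, by (4). The drift is at least

$$\eta\|k\|^2-3\rho\|k\|\ge\frac\eta2\|k\|^2-\frac{9\rho^2}{2\eta}.$$

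With $\kappa=\eta n/9$, it follows that $S(U)-S(0)\ge\mathcal M+\frac\kappa2[\mathcal M]-\frac92\eta$. The exponential supermartingale shows that $\mathcal M+\frac\kappa2[\mathcal M]\ge-\eta$ outside an event of probability $e^{-\kappa\eta}$. Since $S(0)\ge\mathbb EG(w)$ and $S(U)\le\overline{G(X)}+\eta$, the lower bound follows. Apply it to $1-G$ for the upper bound.

(b) Apply (a) on a grid of mesh $\eta$ in $y$ and $\eta^2$ in $u$. Apply it also to $\min(1,\operatorname{osc}_Jw)$ for each grid interval $J$. This functional has mean at most $C\eta$ and controls the interpolation in time.

(c) Fix $y,r,r'$, and let $\mathcal L=\int_r^{r'}\operatorname{sech}^2(y+w)\,du$. Since $\int_{\mathbb R}\operatorname{sech}^2=2$, the Markov property gives

$$\mathbb E\mathcal L^2\le2\iint_{0<u<u'<r'}\frac{2}{\sqrt{2\pi u}}\,\frac2{\sqrt{2\pi(u'-u)}}\,du\,du'=4r' .$$

Truncating $\mathcal L$ at $H=\sqrt{r'/\eta}$ lowers its mean by at most $\mathbb E\mathcal L^2/(4H)\le\sqrt{\eta r'}$. Applying (a) to $\min(\mathcal L/H,1)$ costs a further $7\sqrt{\eta r'}$. Take a union bound over endpoints on an $\eta$-grid and curves in a uniform net of mesh $\eta/(1+U)$. There are at most $\exp(C(1+U)^2/\eta)$ choices, and interpolation costs $C\eta$. ∎

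The second lemma says that a clear lead is never lost. Define the margin $\Gamma_c(y)=\min_{c'\ne c}(c-c')\cdot y$.

**Lemma A.2.** *For each $\varepsilon>0$ there is $H$ with the following property. Let $r\ge H^4$ be deterministic, with $\rho\le r^{-1/2}$. Outside an event of probability $\varepsilon$, if $\Gamma_c(m(r))\ge H\sqrt r$ for some $c\in\mathcal C$, then $\|f(h(u))-c\mathbf 1\|\le\varepsilon$ for all $u\ge r$, and $x\to c\mathbf 1$.*

*Proof.* Let $\kappa=\min_{c\ne c'}(1-c\cdot c')$. We may assume $\varepsilon\le\kappa/4$. Time inversion and Doob's inequality give $\mathbb E\sup_{u\ge r}\|W(u)\|^2/u^2\le4\nu/r$. Outside an event of probability $\varepsilon$, therefore,

$$\|X(u)\|\le\big(1+\sqrt{4\nu/\varepsilon}\big)\,u/\sqrt r\qquad(u\ge r).$$

Write $\Gamma=\Gamma_c(m(u))$. When $\Gamma>0$, treating separately the pixels with $|X_i|\le\Gamma/4$ gives

$$\|f(h)-c\mathbf 1\|\le8\|X\|/\Gamma+2|\mathcal C|e^{-\Gamma/2}. \tag{6}$$

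For large $H$, the right side is at most $\varepsilon$ whenever $\Gamma\ge Hu/\sqrt r$. In that case each $(c-c')\cdot m$ increases at rate at least $\kappa/2>H/\sqrt r$. So the inequality $\Gamma\ge Hu/\sqrt r$ persists, and $\liminf\Gamma/u\ge\kappa/2$.

Let $\Delta=\limsup_{u\to\infty}\|f(h)-c\mathbf 1\|$. Since $R$ annihilates constants and $W(u)/u\to0$, we have $\limsup\|X\|/u\le\rho\Delta$. Then (6) gives $\Delta\le16\rho\Delta/\kappa$. As $\rho\le H^{-2}$, this forces $\Delta=0$ for large $H$. Equation (1) now gives $x\to c\mathbf 1$. ∎

## B Linear response and the lower bound

In this appendix and the next, the palette is binary. Fix $U$, and write

$$a_i=\operatorname{sech}^2h_i,\qquad I(r,r')=\int_r^{r'}\bar a\,du,\qquad \partial=-\frac d{du}.$$

Define the response field by

$$\partial\zeta=P^\top(a\zeta),\qquad\zeta(U)=\mathbf 1 .$$

Its entries lie in $[1,e^U]$. Under perturbations $\delta\theta$ and $\delta B=\int\varphi\,du$,

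$$\delta\bar h(U)=\bar\zeta(0)\,\delta\theta+\sqrt Q\int_0^U\langle\zeta,\varphi\rangle\,du. \tag{7}$$

Indeed, if $\partial b=aP^\top b$ and $b(U)=\mathbf 1$, then $\zeta=P^\top b$ and $\frac d{du}\langle b,\delta h\rangle=\sqrt Q\langle\zeta,\varphi\rangle$.

Set

$$p=\bar\zeta,\qquad q=\|\zeta-p\mathbf 1\|/\sqrt\rho,\qquad \mathcal E=\sqrt{p^2+q^2}\ge\|\zeta\| .$$

Because $0\le a\le1$ and $\|a\|^2\le\bar a$, we have, almost everywhere,

$$|\partial p-\bar ap|\le\sqrt{\rho\bar a}\,q,\qquad \partial q\le\sqrt{\rho\bar a}\,p+\rho q. \tag{8}$$

Call a time *flat* if $q\le p/2$ there. The time $U$ is flat.

**Lemma B.1.** *For $u\le r\le U$, we have $\mathcal E(u)\le\mathcal E(r)e^{I(u,r)+\rho r}$. If $r$ is flat, then also*

$$p(u)\ge\tfrac{\sqrt3}2\,p(r)\,e^{I(u,r)-6\rho r}.$$

*Proof.* By (8) and the Cauchy–Schwarz inequality,

$$\tfrac12\partial\mathcal E^2\le(\sqrt{\bar a}\,p+\sqrt\rho\,q)^2\le(\bar a+\rho)\mathcal E^2 .$$

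For the lower bound, replace $a$ by zero at those times in $[u,r]$ at which $\bar a<6\rho$. Since $P$ and $\zeta(r)$ are nonnegative, this can only lower $\zeta(u)$. At the remaining times, the modified solution satisfies

$$\tfrac12\partial(p^2-q^2)\ge(\bar a-2\rho)p^2-(\bar a/2+\rho)q^2\ge(\bar a-2\rho)(p^2-q^2).$$

At the deleted times it is constant. So $p^2-q^2$ stays positive, and $\frac12\partial\log(p^2-q^2)\ge\bar a-6\rho$ throughout. Integrating gives the claim. ∎

*Proof of Proposition 2.* Let $\mathcal M=\int_0^U\langle\tanh h,dW\rangle$. Itô's formula gives

$$\overline{\log\cosh h(U)}=\int_0^U\langle\tanh h,P\tanh h\rangle\,du+\tfrac12I(0,U)+\mathcal M .$$

The integrand is at least $-\rho$. By (3), the left side is at most $|\bar h(U)|+G+\rho U$, where $G=\overline{|W(U)-\bar W(U)|}$. Hence

$$I(0,U)\le2|\bar h(U)|+2G+4\rho U-2\mathcal M .$$

Combine this with (7), Lemma B.1 and the inequality $e^{4|y|}\operatorname{sech}^4y\le16$. The result is

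$$|D\tanh\bar h(U)|^2\le\frac{16U}n\,e^{4G-4\mathcal M+10\rho U}.$$

The variable $G$ has mean at most $\sqrt{2U/\pi}$. It is a $\sqrt{U/n}$-Lipschitz function of the standard Gaussian vector $B(U)/\sqrt U$. Gaussian concentration and (4) give

$$\mathbb Ee^{8G}\le e^{8\sqrt{2U/\pi}+32U/n},\qquad \mathbb Ee^{-8\mathcal M}\le e^{32U/n}.$$

Since $\tanh\bar h(U)$ is odd in $B$, it has mean zero. The Poincaré and Cauchy–Schwarz inequalities prove the first claim.

Under the hypothesis of the second claim, $U\le\ell^2$, and the bound is $O(\ell^2n^{-\varepsilon})$ at every $u\le U$. With probability tending to one, therefore, $|m|=|\bar h-\bar W|\le\ell^{-2}$ at all multiples of $1/\ell$ in $[0,U]$. Also,

$$dM=\langle a,P\tanh h-\tanh h\rangle\,du+\langle a,dW\rangle .$$

The drift is bounded by $2$. By (4), the martingale stays below $1/\ell$ in absolute value with probability tending to one. On each full grid interval, $M=\dot m$ thus has average $O(1/\ell)$, and on every interval of length $1/\ell$ it has oscillation $O(1/\ell)$. Together with $M(0)=0$, this gives $\sup_{u\le U}|M|=O(1/\ell)$. ∎

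## C The selection threshold and the proof of Theorem 1

Statement 1 follows from Proposition 2. For the other statements, we fix the noise and vary the initial bias $\theta$. We show that the biases which leave the outcome undecided form a very short interval, and then we locate that interval. Set

$$U=(1+\varepsilon/2)u_*,\qquad U'=(1+\varepsilon)u_*<\ell^2,\qquad \eta=\max(\rho\ell,1/\ell)\to0 .$$

Throughout, $n$ is large. Note that $\rho r\le\eta\sqrt r$ for $r\le\ell^2$.

### C.1 Undecided trajectories

Apply Lemma A.1 with horizon $\ell^2$ to each $\theta$ in a grid of $[-1,1]$ with mesh $e^{-2\ell^2}$. Use part (b) for $\tanh$ and $\operatorname{sech}^2$, and use part (c). Changing $\theta$ by $\delta\theta$ changes each $h_i(u)$ by at most $e^u|\delta\theta|$, so the conclusions extend to all $\theta\in[-1,1]$. Let $\mathcal G$ be the event that they hold and that $|\bar W(U)|\le\eta$. Then $\mathbb P(\mathcal G^c)\le e^{-\sqrt n}$.

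There is $c_0\in(0,1)$ such that $F_u'(y)\ge c_0/\sqrt{1+u}$ for $|y|\le\sqrt{1+u}$. Let $u_0=4/c_0^2$ and $z=m/\sqrt{u_0+u}$. On $\mathcal G$ we have $|M-F_u(m)|\le C\eta$. Hence, for a large absolute constant $H$,

$$z\ge H\eta\quad\Longrightarrow\quad\dot m\ge\tfrac34c_0\min(1,z). \tag{9}$$

For $z\in[H\eta,1]$, this gives $\sqrt{u_0+u}\,\dot z\ge c_0z/2>0$. The region $z>H\eta$ is therefore forward invariant up to time $\ell^2$. So is the region $z<-H\eta$.

Call $\theta$ *undecided* if $|z(U)|\le H\eta$. By (7), $dm(U)/d\theta=p(0)\ge1$. Thus, on $\mathcal G$, the undecided values form an interval $\mathcal J\subset(-1,1)$. It contains the unique root $\theta^*$ of $\bar h(U)=0$.

For $\theta\in\mathcal J$, invariance gives $|m(u)|\le C\eta\sqrt{1+u}$ on all of $[0,U]$. By (5), $|F_u'(m)-A'(u)|\le C\eta/\sqrt{1+u}$. Lemma A.1 with $y=m$ then yields

$$|\bar a(u)-A'(u)|\le C\eta,\qquad I(r,r')\ge A(r')-A(r)-C\sqrt{\eta(1+r')}. \tag{10}$$

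By Lemma B.1 and (2), uniformly on $\mathcal J$,

$$p(0)\ge\exp\Big(\tfrac\ell2\sqrt{1+\varepsilon/2}-o(\ell)\Big).$$

Since $m(U)$ varies by $O(\ell)$ over $\mathcal J$, we conclude that

$$|\mathcal J|=o(n^{-1/2})\quad\text{on }\mathcal G. \tag{11}$$

### C.2 The response along an undecided trajectory

We claim that, uniformly on $\mathcal G$ and over $\theta\in\mathcal J$,

$$\int_0^U\big\|\zeta(u)/p(0)-e^{-A(u)}\mathbf 1\big\|^2du\longrightarrow0. \tag{12}$$

First, there is an absolute constant $r_0$ such that, if $r\ge r_0$ is flat, then $[r/4,r/2]$ contains a flat time. Suppose it does not. Then $p<2q$ on that interval, and (8) gives $\partial q\le(\bar a/2+3\rho)q$ there. With the upper bound of Lemma B.1, this gives

$$p(r/4)<2q(r/4)\le\sqrt5\,p(r)\exp\Big(I(r/2,r)+\tfrac12I(r/4,r/2)+2\rho r\Big).$$

Comparing with the lower bound of that lemma yields $I(r/4,r/2)<16\eta\sqrt r+2$. But (10) and (2) give $I(r/4,r/2)\ge0.3\sqrt r-C$. This is a contradiction when $r_0$ is large.

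Iterating from $U$, we find for each $u\le U$ a flat time $r$ with $u\le r\le4\max(u,r_0)$. Apply both bounds of Lemma B.1 from this time. Since $\sqrt{8/\pi}>1$, (10) gives

$$\mathcal E(u)/p(0)\le2e^{-I(0,u)+7\rho r}\le Ce^{-\sqrt u}. \tag{13}$$

In particular, $\|\zeta-p\mathbf 1\|/p(0)\le C\sqrt\rho$. By (8), (10) and (13), the ratio $\tilde p=p/p(0)$ satisfies

$$\Big|\frac{d\tilde p}{du}+A'\tilde p\Big|\le C(\eta+\sqrt\rho).$$

Hence $|\tilde p(u)-e^{-A(u)}|\le C(\eta+\sqrt\rho)u$. The integrand in (12) thus tends to zero uniformly on bounded intervals, and (13) controls its tail. This proves (12).

### C.3 Identifying the threshold

By the implicit function theorem, $\theta^*$ is a continuously differentiable Lipschitz function of $B$. It is odd, so it has mean zero. Let $\Xi_U=\int_0^Ue^{-A}dZ$. By (7), with $\zeta$ evaluated at $\theta^*$,

$$\big|D(\sqrt n\,\theta^*+\Xi_U)\big|^2=\int_0^U\big\|\zeta(u)/p(0)-e^{-A(u)}\mathbf 1\big\|^2du .$$

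On $\mathcal G$ this is $o(1)$, by (12). On $\mathcal G^c$, which has probability at most $e^{-\sqrt n}$, it is at most $4\ell^2e^{2\ell^2}$. The Poincaré inequality therefore gives

$$\sqrt n\,\theta^*+\Xi\longrightarrow0\quad\text{in }L^2 .$$

Now take the given deterministic $\theta\in[-1,1]$. The variable $\Xi$ has a bounded density. By (11), with probability tending to one, $\theta$ lies outside $\mathcal J$, on the side given by $\operatorname{sign}(\sqrt n\,\theta+\Xi)$.

Suppose that this sign is positive; the other case is symmetric. Then $m(U)\ge\eta\sqrt U\ge\sqrt{\pi/32}$. By (9), $\dot m\ge\frac34c_0\min(1,m/(2\ell))$ on $[U,U']$. So $m$ reaches $2\ell$ within time $O(\ell\log\ell)$ and then grows linearly. Hence $m(U')\ge c_\varepsilon\ell^2$ for some $c_\varepsilon>0$. Lemma A.2 at $r=U'$, applied with arbitrarily small tolerance, proves statements 2 and 3. ∎

## D The scaling function and the proof of Theorem 4

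For a general palette the dynamics is not monotone. We instead compare it with a system from which the uniform mode has been removed.

### D.1 The limiting flow

The function $V$ is smooth and convex, with bounded derivatives of every positive order. Symmetry and Gaussian integration by parts give $\nabla V(0)=0$ and $\nabla^2V(0)=\omega I$.

Sternberg's theorem [16] states that a smooth vector field is smoothly conjugate to its linear part near a source whose eigenvalues are nonresonant. Here all eigenvalues equal one, so there are no resonances. We obtain a local diffeomorphism $\Psi$ with

$$\Psi(0)=0,\qquad\nabla\Psi(0)=I,\qquad\Psi(e^r\xi)=\phi_r(\Psi(\xi)).$$

The last identity extends $\Psi$ to a local diffeomorphism on all of $\mathbb R^\nu$. It also identifies $\Psi$ with the limit in Section 4.

We next show that almost every trajectory selects a color. Let $\hat c$ maximize $c\cdot(z+g)$ over $\mathcal C$, so that $\nabla V(z)=\mathbb E\hat c$. Apply the Gaussian $L^1$ Poincaré inequality, $\mathbb E|\varphi-\mathbb E\varphi|\le C\,\mathbb E|\nabla\varphi|$, to $\varphi(g)=f(\beta(z+g))$. The Jacobian of $\varphi$ is positive semidefinite, so

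$$\mathbb E|\nabla\varphi|\le\mathbb E\operatorname{div}\varphi=\mathbb E[g\cdot\varphi].$$

Letting $\beta\to\infty$ gives

$$1-|\nabla V|^2=\mathbb E|\hat c-\mathbb E\hat c|^2\le C\operatorname{div}\nabla V .$$

By convexity, $|\nabla V|$ is nondecreasing along the flow. Consider the starting points in a fixed ball for which it never exceeds $1-\varepsilon$. By the last display, the flow expands the volume of this set exponentially in $r$. Its image, however, stays in a ball of radius $O(r)$. The set is therefore null, and $|\nabla V|\to1$ along almost every trajectory.

The only unit vectors in the convex hull of $\mathcal C$ are the finitely many points of $\mathcal C$. By continuity, $\nabla V$ converges to one of them. Since preimages of null sets under $\Psi$ are null, $c(\xi)$ exists for almost every $\xi$, and

$$\Psi(e^r\xi)/r\to c(\xi)/\omega. \tag{14}$$

### D.2 A closed equation for the mean

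Let $U=2u_*$ and $\eta=\rho\ell^2+n^{-1/4}$. By hypothesis, $\eta U\to0$. Define $Y$ by

$$Y=W+\int Rf(Y)\,du .$$

Write $m^*(u)=\sup_{r\le u}|m(r)|$. Gronwall's inequality gives $\|X-Y\|\le C\eta\,m^*$ on $[0,U]$.

Apply Lemma A.1(b) to $X$ with the components of $f$, and to $Y$ with the entries of $\nabla f$. The exceptional event has probability at most $n^Ce^{-\sqrt n/9}$. Outside it,

$$M=F_u(m)+O(\eta). \tag{15}$$

Integrating $\nabla f$ along the segment from $Y_i$ to $Y_i+m$ gives a second expression,

$$M=\overline{f(Y)}+F_u(m)+O(\eta\,m^*). \tag{16}$$

Set $\chi(u)=\sqrt n\,\overline{f(Y(u))}-A'(u)Z(u)$. It has mean zero by symmetry. Under a unit perturbation of $B$, we have $\delta W(u)=Pk$ with $\|k\|\le\sqrt{u/n}$, and $\delta Z(u)=\sqrt n\,\bar k$. Since $Pk=\bar k\mathbf 1+Rk$, Gronwall's inequality gives $\|\delta Y(u)-\bar k\mathbf 1\|\le C\eta\sqrt{u/n}$. Therefore

$$|\delta\chi(u)|\le\sqrt u\,\big(|\overline{\nabla f(Y(u))}-A'(u)I|+C\eta\big).$$

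The Poincaré inequality gives $\mathbb E|\chi(u)|^2\le Cu\eta^2$. Consequently $\int_0^Ue^{-A}|\chi|\,du\to0$ in probability.

### D.3 From the seed to the ordered image

Below, $o(1)$ denotes convergence to zero in probability as $n\to\infty$, with the other parameters fixed. Define

$$\mu=\sqrt n\,e^{-A}m,\qquad \mu^*(u)=\sup_{r\le u}|\mu(r)|,\qquad J(u)=\frac{e^{A(u)}}{\sqrt{n(1+u)}},\qquad S(u)=\int_0^uA'e^{-A}Z\,dr .$$

The law of $S$ does not depend on $n$. Its supremum is almost surely finite, and integration by parts gives $S(\infty)=\Xi$. By (2), $J(r)\le CJ(u)$ for $r\le u$, and

$$\int_0^u\frac{e^{A(r)}}{\sqrt n\,(1+r)}\,dr\le CJ(u).$$

Integrating (16), and using (5) and the monotonicity of $A$, we obtain

$$|\mu(u)-S(u)|\le o(1)+C\eta U\mu^*(u)+CJ(u)\mu^*(u)^2\qquad(u\le U). \tag{17}$$

Parametrize the transition window by $u_r=\hat u+r\sqrt{\hat u}/\omega$, and put $z(r)=m(u_r)/\sqrt{\hat u}$. Since $\sqrt uA'(u)\to\omega$, we have $J(u_r)\to e^r$ locally uniformly in $r$. Work on the event $\sup|S|\le H$, and fix $T$ large depending on $H$.

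*Before the window.* A continuity argument in (17) gives $\mu^*(u_{-T})\le2H$ with probability tending to one on this event. Hence

$$z(-T)=e^{-T}\big(\Xi+O(H^2e^{-T})+o(1)\big).$$

By (15) and (5), also $\sup_{u\le u_{-T}}|M|\le CHe^{-T}+o(1)$.

*Inside the window.* For $|r|\le T$, (15) gives $dz/dr=\nabla V(z)/\omega+o(1)$ uniformly. By Gronwall's inequality, $z(r)=\phi_{r+T}(z(-T))+o(1)$. Near zero, $\Psi^{-1}(z)=z+O(|z|^2)$. The conjugacy therefore gives

$$M(u_r)=\mathcal F\Big(e^r\big(\Xi+O(H^2e^{-T})\big)\Big)+o(1).$$

Let $n$, then $T$, then $H$ tend to infinity. We find that $M(u_r)-\mathcal F(e^r\Xi)$ and $z(r)-\Psi(e^r\Xi)$ tend to zero in probability, locally uniformly in $r$.

*After the window.* By (14), the margin $\Gamma_{c(\Xi)}(\Psi(e^r\Xi))$ tends to infinity almost surely as $r\to\infty$. For a large fixed $r$, Lemma A.2 therefore applies at time $u_r$ with probability close to one. It keeps $M$ close to $c(\Xi)$ at all later times and gives $x\to c(\Xi)\mathbf 1$.

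It remains to change clocks. We have $-d\log u/dt=1+u/Q$, with $Q\gg\hat u$, and $\omega\sqrt{\hat u}\sim\ell/4$. So $r=\frac\ell4(\hat t-t)+o(1)$ uniformly for bounded $r$, which proves the claimed approximation inside the window. Outside a large window, $M$ and $\mathcal F(n^{(\hat t-t)/4}\Xi)$ are both close to $0$ on the early side and both close to $c(\Xi)$ on the late side. The convergence is therefore uniform over $t>0$. ∎
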